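# Imbalance market call options with price spikes: the value of storage and a sharp condition for threshold charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbalance prices jump in both directions, and a store which sells balancing reserve must allow for this when it recharges. Moriarty and Palczewski valued a store selling a sequence of physically covered call options when the price is a diffusion. We extend their theorem to two classes of discontinuous prices, and to stores which do not degrade.

The first class consists of Markov prices with arbitrary upward jumps, no downward jumps, and a mild regularity property. Here the lifetime value is finite exactly when the single option value is, and above the exercise level it is given by a one-dimensional maximisation.

The second class consists of jump diffusions with integrable additive Lévy jumps of both signs, Lipschitz coefficients, mean reversion at rate at least $\theta\ge0$, and bounded volatility which is nonzero at the exercise level. Here one purchase threshold is optimal from every initial price provided that $\Lambda\le r+\theta$, where $r$ is the interest rate and $\Lambda$ is the mass which must be added to the upward Lévy density to make it nonincreasing. The bound is sharp: every larger value of $\Lambda$ occurs in a model where no threshold is optimal.

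## 1 Introduction

A power system operator (SO) corrects shortfalls in supply by calling on reserve. Batteries are fast enough for this task, but they hold little energy and must buy it back after each delivery. Their value as reserve therefore depends on when the battery operator (BO) recharges in the energy imbalance market (EIM).

Moriarty and Palczewski (2016), hereafter MP, model the reserve contract as a call option which the SO exercises when the EIM price reaches a level $x^*$ (see also Moriarty and Palczewski, 2019). Their price is a regular diffusion with natural boundaries, and each cycle multiplies the capacity by a factor $A<1$. Their Theorems 3.1, 3.11 and 3.13 classify the values of one option and of an infinite sequence of options. In the principal case there is a level $\check x<x^*$ such that, from initial prices $x\ge\check x$, the BO should buy when the price falls to $\check x$.

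Continuity of the price is essential to that analysis, but it is a strong assumption for this market. The German data in MP have quartiles $0.27$ and $66.97$, yet range from $-6002$ to $6344$, and were truncated at $\pm150$ before a diffusion was fitted. In this paper we allow the price to jump.

### 1.1 Objectives

We treat all $A\in[0,1]$ together. The value $A=0$ gives the single option, and $A=1$ gives a store which does not degrade. We have two aims.

**M1.** *Find the lifetime value when the price can jump over the exercise level.*

**M2.** *When the price jumps in both directions, decide whether one purchase threshold is optimal from every initial price.*

Theorem 3.1 meets **M1** for the prices without downward jumps described in Section 2.2. This class contains all the diffusions of MP.

Our main result, Theorem 3.6, addresses **M2** for the jump diffusions of Section 2.3. It proves that a threshold is optimal if
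$$\int_0^\infty\Big(\operatorname*{ess\,sup}_{v>u}n(v)-n(u)\Big)\,du\le r+\theta,$$
where $n$ is the Lévy density of the upward jumps and $\theta$ is a lower bound on the rate of mean reversion. The downward jumps need only be integrable, and the condition involves neither the contract nor $A$. Theorem 3.7 shows that the right-hand side cannot be increased. In particular, MP's threshold rule does not extend to all jump diffusions.

### 1.2 Methodology

A cycle consists of three actions.

- **A1.** The BO buys a unit of energy at a time of its choice.
- **A2.** It sells the option to the SO for a premium $p\ge0$.
- **A3.** When the price is next at or above $x^*$, the SO takes the energy and pays $K\ge0$.

For a diffusion, every later cycle starts at $x^*$ and every threshold is hit exactly, so the lifetime problem has one scalar unknown. We show that a scalar reduction survives upward jumps. Like MP, we use the ratio method of Beibel and Lerche (2000). Alvarez et al. (2014) obtain ratio formulas for single stopping problems with one-sided jumps.

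With two-sided jumps the unknown is a function. We bound its failure to be monotone in terms of that same failure, and deduce that the failure is either zero or bounded away from zero. It is zero at high interest rates, so by continuity it stays zero as the rate is lowered. The argument borrows the doubling of variables (Crandall et al., 1992) and the use of coupling to prove shape properties of option values (Hobson, 1998).

Related reserve contracts are studied with continuous paths by Moriarty and Palczewski (2017), Szabó and Martyr (2017) and Szabó et al. (2020). For Markov processes with jumps, Christensen et al. (2013), Christensen and Salminen (2017) and Crocce and Mordecki (2024) verify threshold rules from a suitable representation of a given payoff. Our payoff contains the unknown value function. The idea that the shape of a Lévy density decides whether a one-level rule is optimal is familiar from dividend problems (Azcue and Muler, 2005; Loeffen, 2008). We know of no earlier use of the condition above.

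Section 2 formulates the problem and Section 3 proves the main results. Section 4 treats specific spike models, Section 5 draws qualitative implications, and Section 6 concludes.

## 2 Formulation and preliminary results

### 2.1 Single option and lifetime problems

Let $X$ be a strong Markov process on $I=(a,b)$, with right-continuous paths and left limits in $I$. Fix $r>0$ and $x^*\in I$, and put $F=[x^*,b)$. Write $\|\cdot\|_F$ for the supremum norm on $F$. Discounted quantities are zero at infinite stopping times. Define
$$\tau_z=\inf\{t\ge0:X_t\le z\},\qquad T_v=\inf\{t\ge0:X_t\ge v\},\qquad T=T_{x^*},$$
$$P_z\zeta(x)=\mathbb E^x\{e^{-r\tau_z}\zeta(X_{\tau_z})\},\qquad P\zeta(x)=\mathbb E^x\{e^{-rT}\zeta(X_T)\},\qquad \psi=P1.$$
A function $\zeta\ge0$ is *excessive* if $\mathbb E^x\{e^{-r\tau}\zeta(X_\tau)\}\le\zeta(x)$ for all $x$ and all stopping times $\tau$.

As in MP, A2 follows A1 at once, since delay only postpones the premia and the next cycle. The payoff of one cycle and the normalised stopping operator are
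$$h(x)=p-x+K\psi(x),\qquad \mathcal T\zeta(x)=\sup_\tau\mathbb E^x\{e^{-r\tau}(h+AP\zeta)(X_\tau)\}.$$
Note that $\mathcal T\zeta$ depends only on the restriction of $\zeta$ to $F$.

The functions $V_j=\mathcal T^j0$ increase with $j$. The **single option value** is $V_c=V_1$ and the **lifetime value** is $V=\lim_jV_j$. When $V$ is finite we put
$$g=h+APV,\qquad \Gamma=\{x:V(x)=g(x)\}.$$
We call $\Gamma$ the *purchase set* and denote its entry time by $\tau_\Gamma$. A stopping time is *optimal from $x$* if it attains $\mathcal TV(x)$.

We keep MP's sustainability conditions throughout:
$$\sup_I h>0,\qquad k:=p+K<x^*.$$
Since $h(x)\le k-x$, they imply that $k\in I$.

### 2.2 Prices without downward jumps

**Assumption (U).** The process $X$ has no downward jumps, $\psi>0$, and there is a continuous function $\phi>0$ with
$$\mathbb E^x\{e^{-r\tau_z}\}=\phi(x)/\phi(z),\qquad z\le x.$$

By the strong Markov property, the ratio form is automatic when lower levels can be reached. The diffusions of MP satisfy (U).

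**LEMMA 2.1.** *Under (U), $\phi$ is strictly decreasing and excessive, and $\phi(a+)=\infty$. For $z<x<v$,*
$$\mathbb P^x(T_v<\tau_z)\le\frac{\phi(z)-\phi(x)}{\phi(z)-\phi(v)}.\tag{1}$$
*If $\zeta$ is bounded and measurable on $F$, then $P\zeta$ is continuous on $(a,x^*)$.*

*Proof.* Under $\mathbb P^x$ we have $\tau_z>0$ for $z<x$, and $\tau_z\to\infty$ as $z\downarrow a$. So $\phi$ is strictly decreasing and $\phi(a+)=\infty$. The strong Markov property gives
$$\phi(x)=\mathbb E^x\{e^{-r(\tau\wedge\tau_z)}\phi(X_{\tau\wedge\tau_z})\},$$
and Fatou's lemma as $z\downarrow a$ shows that $\phi$ is excessive.

Let $\pi$ be the probability in (1). Conditioning at $T_v$ gives $\phi(x)/\phi(z)\le1-\pi+\pi\phi(v)/\phi(z)$, which is (1). For $z<x<x^*$, conditioning at $\tau_z$ gives
$$|P\zeta(x)-P\zeta(z)|\le\|\zeta\|_F\big(2\,\mathbb P^x(T<\tau_z)+1-\phi(x)/\phi(z)\big).$$
Continuity now follows from (1). ∎

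### 2.3 Prices with jumps in both directions

**Assumption (J).** We have $I=\mathbb R$ and
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+dJ_t,$$
where:

1. $B$ is a Brownian motion, and $J$ is an independent pure-jump Lévy martingale whose Lévy measure $\nu$ satisfies $\int(u^2\wedge|u|)\,\nu(du)<\infty$;
2. $\mu$ and $\sigma$ are Lipschitz, $\sigma$ is bounded, and for some $\theta\ge0$ we have $\mu(x')-\mu(x)\le-\theta(x'-x)$ whenever $x\le x'$;
3. started at $x^*$, the process enters $(x^*,\infty)$ immediately.

Condition 3 holds whenever $\sigma(x^*)\ne0$. This fact and the next lemma are proved in Appendix A. Solutions with different initial values are always driven by the same $(B,J)$, and stopping times refer to the augmented filtration of this pair. Put $q(x)=\sqrt{1+x^2}$.

**LEMMA 2.2.** *Assume (J).*

1. *Solutions with ordered initial values remain ordered. The variable $\sup_te^{-rt}|X_t|$ is integrable and $e^{-rt}X_t\to0$. There is a constant $C_0\geq0$, independent of $r$, such that for every stopping time $\tau$*
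$$\mathbb E^x\{e^{-r\tau}q(X_\tau)\}\le q(x)+C_0\,\mathbb E^x\int_0^\tau e^{-rt}dt.\tag{2}$$
2. *If $\zeta$ is bounded and continuous on $F$, then $P\zeta$ is continuous on $\mathbb R$.*
3. *If $\vartheta$ is continuous with at most linear growth, so is $v(x)=\sup_\tau\mathbb E^x\{e^{-r\tau}\vartheta(X_\tau)\}$. The process $e^{-rt}v(X_t)$ is a supermartingale. It is a martingale up to the entry time of $\{v=\vartheta\}$, and that time attains $v$.*

The following properties of $V$ require nothing of the shape of $\nu$.

**LEMMA 2.3.** *Assume (J), let $A\in[0,1]$, and put $\gamma=\psi(k)<1$.*

1. *The function $V$ is continuous, $V=\mathcal TV$, and $0\le V(x)\le x^-+C$, where $C$ depends only on upper bounds for $|k|$, $C_0/r$ and $1/(1-\gamma)$. For $j\ge1$,*
$$\|V-V_j\|_\infty\le\frac{(A\gamma)^j}{1-A\gamma}\|V_c\|_F.$$
*The set $\Gamma$ is nonempty, closed and contained in $(-\infty,k]$, and $\tau_\Gamma$ is optimal.*
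2. *The function $V$ depends continuously on $r$, uniformly on each half-line $[x_0,\infty)$.*
3. *The function $(1-A)V$ is nonincreasing in $A$. In particular $(1-A)V\le V_c$.*

*Proof.* 1. By the ordering of solutions, $\sup_\tau\mathbb E^x\{e^{-r\tau}(k-X_\tau)^+\}$ is nonincreasing in $x$. Applying (2) at $x\wedge0$ gives $V_c(x)\le x^-+|k|+1+C_0/r$. The ordering also gives
$$|P\zeta|\le\gamma\|\zeta\|_F\quad\text{on }(-\infty,k].\tag{3}$$

By induction and Lemma 2.2, each $V_j$ is continuous, excessive and bounded on $F$. For $x>k$ we have $(h+APV_j)(x)<V_j(x)\le V_{j+1}(x)$. Hence the optimal time for $\mathcal TV_j$ stops in $(-\infty,k]$. Using that time also in $\mathcal TV_{j-1}$ gives
$$0\le V_{j+1}-V_j\le A\gamma\|V_j-V_{j-1}\|_F.$$
This proves the bounds and the continuity of $V$. Since $\mathcal T$ does not increase uniform distances, $V=\mathcal TV$.

As before, $g<V$ on $(k,\infty)$. Lemma 2.2 shows that $\tau_\Gamma$ is optimal, and $\Gamma\neq\emptyset$ because $V(x)\ge p-x>0$ for $x<p$.

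2. Take $r,r'\ge r_1>0$, and let primes refer to $r'$. Let $\gamma_1$ be the value of $\gamma$ at $r_1$, and put $\epsilon=\sup_te^{r_1t/2}|e^{-rt}-e^{-r't}|$. The constants below are uniform in $r,r'\ge r_1$. For $z\le k$,
$$|g(z)|\le z^-+C_1,\qquad |g(z)-g'(z)|\le C_1\epsilon+\gamma_1\|V-V'\|_F.$$
Use $\tau_\Gamma$ in both problems, apply (2) at the rate $r_1/2$ as in part 1, and then exchange $r$ and $r'$. The result is
$$|V(x)-V'(x)|\le C_2\epsilon(1+x^-)+\gamma_1\|V-V'\|_F.$$
Taking the supremum over $F$ gives $\|V-V'\|_F=O(\epsilon)$. Since $\epsilon\to0$ as $r'\to r$, the claim follows.

3. Let $A'<A<1$, let $V'$ be the value for $A'$, and put $d=(1-A')/(1-A)>1$. Then
$$h+AP(dV')=h+A'PV'+(Ad-A')PV'\le(1+Ad-A')V'=dV'.$$
Since $V'$ is excessive, $\mathcal T(dV')\le dV'$, and so $V\le dV'$ by induction. The case $A=1$ is trivial. ∎

For $z\le k$, the policy of buying whenever the store is empty and $X\le z$ has value
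$$Y_z=\sum_{j\ge0}(AP_zP)^jP_zh.\tag{4}$$
The function $P_zh$ is bounded on $F$, as in part 1 above. By (3) the series converges, and $Y_z$ is the only solution of $Y=P_z(h+APY)$ which is bounded on $F$. Iterating the inequality $V\ge P_z(h+APV)$ shows that $Y_z\le V$.

## 3 Main results

### 3.1 Three exhaustive cases under upward jumps

Assume (U). The overshoot at exercise enters the solution only through $\chi=P\phi$, which satisfies $0<\chi\le\min\{\phi,\phi(x^*)\}$. Define
$$y(z)=\frac{h(z)}{\phi(z)-A\chi(z)}\quad(a<z\le k),\qquad c=\sup_{(a,k]}y,\qquad L_c=\limsup_{z\downarrow a}\frac{-z}{\phi(z)}.$$

**THEOREM 3.1.** (Upward jumps) *Assume (U) and let $A\in[0,1]$. Exactly one of the following holds.*

- **(A)** *$y(z)\ge L_c$ for some $z$. Then $y$ has a largest maximiser $\check x<k$. For $x\ge\check x$ we have $V(x)=c\phi(x)$, the time $\tau_{\check x}$ is optimal, and no optimal time buys above $\check x$.*
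- **(B)** *$y(z)<L_c<\infty$ for all $z$. Then $V=L_c\phi$ on $I$ and there is no optimal time.*
- **(C)** *$L_c=\infty$. Then $V_c=V=\infty$.*

*In cases A and B, $V$ is a finite continuous fixed point of $\mathcal T$, and*
$$\|V-V_{j+1}\|_\infty\le c\,\phi(x^*)\Big(\frac{A\phi(x^*)}{\phi(k)}\Big)^j.$$
*In these cases, if $A>0$ and $c>L_c$ then $V>V_c$ on $[k,b)$. Otherwise $V=V_c$ there.*

*Proof.* The functions $h(z)+z$ and $\chi$ are bounded and $\phi(a+)=\infty$. Hence $y$, and $(h+d\chi)/\phi$ for any constant $d$, have upper limit $L_c$ at $a$. They are continuous on $(a,k]$ by Lemma 2.1. Since $V_c(x)\ge\phi(x)h(z)/\phi(z)$ for $z\le x$, case C follows. Assume from now on that $L_c<\infty$.

*The fixed point.* For $d\ge0$ put
$$G(d)=\sup_{a<z\le k}\frac{h(z)+Ad\chi(z)}{\phi(z)}.$$
The map $G$ is finite and nondecreasing, with $G(0)>0$. It is a contraction with constant $A\phi(x^*)/\phi(k)<1$. Also $G(d)\le d$ if and only if $d\ge c$, so its fixed point is $c$. Hence $c_j=G^j(0)$ increases to $c$, and $c-c_j\le c\,(A\phi(x^*)/\phi(k))^j$.

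Suppose that $d\le G(d)$. On $(k,b)$ we have $h+Ad\chi<d\phi$, so $h+Ad\chi\le G(d)\phi$ on all of $I$. As $\phi$ is excessive, $\mathcal T(d\phi)\le G(d)\phi$. The times $\tau_z$ with $z\le k$ give equality on $[k,b)$. By induction $V_j=c_j\phi$ on $[k,b)$, and therefore
$$0\le\mathcal T(c\phi)-V_{j+1}\le(c-c_j)\phi(x^*)\quad\text{on }I.$$
This proves the convergence estimate and shows that $V=\mathcal T(c\phi)=\mathcal TV$.

*Cases A and B.* We have $g=h+Ac\chi\le c\phi$, with equality exactly at the maximisers of $y$. So a stopping time earns at most $c\phi(x)$, and strictly less if it stops elsewhere with positive probability.

In case A the maximisers form a nonempty relatively closed subset of $(a,k]$. It omits $k$ because $y(k)\le0<c$. For $x\ge\check x$ the time $\tau_{\check x}$ earns $c\phi(x)$. In case B we have $c=L_c$ and there is no maximiser. No time earns $c\phi(x)$, but the times $\tau_z$ approach this value along a sequence $z\downarrow a$.

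*Continuity.* For $z<x<v<x^*$, the strong Markov property at $\tau_z$ gives
$$V(z)\frac{\phi(x)}{\phi(z)}\le V(x)\le\max\Big\{V(z),\sup_{[z,v]}g\Big\}+c\,\phi(z)\,\mathbb P^x(T_v<\tau_z).$$
Let $z$ and $x$ approach a point $x_0<x^*$, and then let $v\downarrow x_0$. Since $g$ is continuous at $x_0$ and $g\le V$, inequality (1) shows that $V$ is continuous at $x_0$. On $(k,b)$ we have $V=c\phi$.

*Comparison with $V_c$.* We have $L_c\le c_1\le c$, so $c_1=c$ if $c=L_c$. The same holds if $A=0$. Now let $A>0$ and $c>L_c$. Either $c_1=L_c<c$, or $c_1>L_c$ and $h/\phi$ attains $c_1$ at some $z\leq k$. In the latter case $c\ge y(z)>c_1$. ∎

For a diffusion, $\chi=\phi(x^*)\psi$ below $x^*$, and we recover MP's description of $V_c$ and $V$. The last assertion of the theorem decides between their regimes $(\alpha)$ and $(\beta)$.

### 3.2 A single threshold under two-sided jumps

Assume (J). The following quantity measures how far the upward jumps are from having a monotone density.

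**DEFINITION 3.2.** (Defect) *Suppose that $\nu$ has a density $n$ on $(0,\infty)$, and put $\bar n(u)=\operatorname{ess\,sup}_{v>u}n(v)$. The defect of $\nu$ is*
$$\Lambda=\int_0^\infty(\bar n-n)(u)\,du.$$
*If there is no such density, $\Lambda=\infty$.*

Let $\check x=\max\Gamma$, and put
$$U=P(K+AV),\qquad W=V-U,\qquad D=V-g,\qquad f(x)=r(x-p)-\mu(x).$$
Then $g=p-x+U$. The function $D=W+x-p$ is continuous and nonnegative, and vanishes exactly on $\Gamma$.

The process $e^{-rt}U(X_t)$ is a bounded martingale up to $T$. So $e^{-rt}W(X_t)$ is a supermartingale up to $T$, and a martingale up to $T\wedge\tau_\Gamma$. Since $K+AV$ is excessive,
$$W\ge p-x\ \text{ with equality on }\Gamma,\qquad W\ge(1-A)V-K\ \text{ with equality on }F.\tag{5}$$
If a stopping time $S\le T$ is no later than the exit time from a bounded interval, Itô's formula gives
$$\mathbb E^x\{e^{-rS}g(X_S)\}=g(x)+\mathbb E^x\int_0^Se^{-rt}f(X_t)\,dt.\tag{6}$$

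For $z\le v$ define
$$D_v=D\,\mathbf 1_{(v,\infty)},\qquad \Phi_v(z)=f(z)+\int_{(0,\infty)}D_v(z+u)\,\nu(du),$$
and write $|S|_r=\mathbb E\int_0^Se^{-rt}dt$. The next lemma allows us to work without derivatives of $V$.

**LEMMA 3.3.** *Let $x+\varepsilon\le x^*$, and let $S>0$ be a stopping time no later than the exit time from $(x-\varepsilon,x+\varepsilon)$.*

1. *If $v\ge x+\varepsilon$, then*
$$\mathbb E^x\{e^{-rS}(g+D_v)(X_S)\}=g(x)+\mathbb E^x\int_0^Se^{-rt}\Phi_v(X_t)\,dt.$$
2. *If $x\in\Gamma$, then $\Phi_x(x)\le0$. Moreover, as $\varepsilon\downarrow0$ and uniformly in $S$,*
$$\mathbb E^x\{e^{-rS}V(X_S)\}-V(x)\ge(\Phi_x(x)-o(1))\,|S|_r.$$

*Proof.* Up to time $S$, the process can enter $(v,\infty)$ only by an upward jump at $S$. Part 1 therefore follows from (6) and the compensation formula.

For part 2 take $v=x+\varepsilon$. Since $V\ge g+D_v$ and $V(x)=g(x)$,
$$0\ge\mathbb E^x\{e^{-rS}V(X_S)\}-V(x)\ge|S|_r\inf_{|z-x|\le\varepsilon}\Phi_{x+\varepsilon}(z).$$
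By Fatou's lemma and the continuity of $D\ge0$, the lower limit of the infimum is at least $\Phi_x(x)$. ∎

Put $\Phi=\Phi_{\check x}$. This function is finite below $\check x$ by the linear growth of $D$, and $f(\check x)\le\Phi(\check x)\le0$. Put also $\tilde V=g+D_{\check x}$. This continuous function equals $g$ on $(-\infty,\check x]$ and $V$ on $[\check x,\infty)$. We will compare three nonnegative numbers:
$$M=\sup_{x\le x',\ x'\in F}\big(V(x')-V(x)\big),\qquad N=\sup_{x\le x'}\big(V(x')-\tilde V(x)\big),$$
$$\beta=\sup_{x\le x'\le\check x}\big(\Phi(x)-\Phi(x')\big).$$
Since $\tilde V\le V$ we have $M\le N$. The bounds $V\le x^-+C$ and $g\ge p-x$ show that $N<\infty$. If $N=0$ then $V$ is nonincreasing, and taking $x'=x$ shows that $\Gamma=(-\infty,\check x]$.

When $\Lambda<\infty$, put $m=\bar n-n$ on $(0,\infty)$ and $m=0$ elsewhere, and define
$$\omega(\delta)=\int_{\mathbb R}\big(m(u)-m(u+\delta)\big)^+du.$$
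Then $\omega\le\Lambda$. Also $\omega(\delta)\to0$ as $\delta\to0$, because translation is continuous in $L^1$.

**LEMMA 3.4.** *If $\Lambda<\infty$, then*
$$\beta\le\sup_{\delta\ge0}\{M\omega(\delta)-(r+\theta-\Lambda)\delta\}.$$

*Proof.* We first show that
$$W(x')\le W(x)+M\qquad(x\le x').\tag{7}$$
Let $X\le X'$ start at $x$ and $x'$, and let $S$ be the entry time of $X'$ into $\Gamma\cup F$. The lower process does not enter $F$ before $S$. Hence
$$W(x')-W(x)\le\mathbb E\{e^{-rS}(W(X'_S)-W(X_S))\}.$$
By (5), the difference inside the expectation is at most $X_S-X'_S\le0$ if $X'_S\in\Gamma$. It is at most $(1-A)(V(X'_S)-V(X_S))\le M$ if $X'_S\in F$. This proves (7).

Define $Q(v)=v-p+\min_{[\check x,v]}W$ for $v\ge\check x$, and $Q(v)=0$ for $v<\check x$. Then $Q(\check x)=0$, and (5) and (7) give
$$0\le Q\le D_{\check x}\le Q+M,\qquad Q(v+\delta)-Q(v)\le\delta\quad(\delta\ge0).$$
For any $R>0$, these inequalities remain true for $D^R=D_{\check x}\wedge R$ and $Q^R=Q\wedge R$.

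Take $x\le x'\le\check x$ and put $\delta=x'-x$. For $v>\check x$ we have $\bar n(v-x)\le\bar n(v-x')$. Since $n=\bar n-m$,
$$\begin{aligned}
\int_{\check x}^\infty D^R(v)\,[n(v-x)-n(v-x')]\,dv
&\le\int D^R(v)\,[m(v-x')-m(v-x)]\,dv\\
&=\int[Q^R(x'+u)-Q^R(x+u)]\,m(u)\,du\\
&\quad+\int(D^R-Q^R)(v)\,[m(v-x')-m(v-x)]\,dv\\
&\le\Lambda\delta+M\omega(\delta).
\end{aligned}$$
Let $R\to\infty$ and add the inequality $f(x)-f(x')\le-(r+\theta)\delta$. ∎

The next lemma bounds $N$, and hence $M$, in terms of $\beta$.

**LEMMA 3.5.** *We have $rN\le\beta$.*

*Proof.* We may assume that $N>0$ and $\beta<\infty$. For $\eta>0$ the function
$$\Psi(x,x')=V(x')-\tilde V(x)-\eta q(x)-\eta q(x'),\qquad x\le x',$$
attains its maximum $N_\eta$, and $N_\eta\to N$ as $\eta\downarrow0$. Take $\eta$ with $N_\eta>0$, and let $(x,x')$ be a maximiser. Start $X\le X'$ at these points, and let $S$ be the first time either process is at distance at least $\varepsilon$ from its starting point. We claim that, as $\varepsilon\downarrow0$,
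$$\mathbb E\{e^{-rS}(V(X'_S)-\tilde V(X_S))\}\ge V(x')-\tilde V(x)-(\beta+o(1))|S|_r.\tag{8}$$

Suppose first that $x\ge\check x$. Then $\tilde V(x)=V(x)$, so $N_\eta>0$ forces $x'>x$, and $x'\notin\Gamma$. For small $\varepsilon$ we have $\mathbb E\{e^{-rS}V(X'_S)\}=V(x')$, while
$$\mathbb E\{e^{-rS}\tilde V(X_S)\}\le\mathbb E\{e^{-rS}V(X_S)\}\le\tilde V(x).$$
So (8) holds.

Suppose now that $x<\check x$. For small $\varepsilon$, Lemma 3.3(1) gives
$$\mathbb E\{e^{-rS}\tilde V(X_S)\}-\tilde V(x)=\mathbb E\int_0^Se^{-rt}\Phi(X_t)\,dt.$$
There are three cases for $\Delta=\mathbb E\{e^{-rS}V(X'_S)\}-V(x')$.

- If $x'\notin\Gamma$, then $\Delta=0\ge\Phi(\check x)|S|_r$.
- If $x'=\check x$, then $\Delta\ge(\Phi(\check x)-o(1))|S|_r$ by Lemma 3.3(2).
- If $x'\in\Gamma$ and $x'<\check x$, then $V\ge\tilde V$ with equality at $x'$. So $\Delta\ge\mathbb E\int_0^Se^{-rt}\Phi(X'_t)\,dt$ by Lemma 3.3(1).

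For $t<S$ we have $\Phi(X_t)\le\Phi(\check x)+\beta$, and in the last case also $\Phi(X_t)\le\Phi(X'_t)+\beta$. This proves (8).

Finally, $\Psi(X_S,X'_S)\le N_\eta$ and $\mathbb E\{e^{-rS}\}=1-r|S|_r$. Together with (8) and (2), this gives
$$N_\eta(1-r|S|_r)\ge N_\eta-(\beta+2C_0\eta+o(1))|S|_r.$$
Divide by $|S|_r>0$, let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. ∎

We can now meet objective **M2**.

**THEOREM 3.6.** (Two-sided jumps) *Assume (J) and $\Lambda\le r+\theta$. For each $A\in[0,1]$ there is a level $\check x\le p+K$ such that*
$$\Gamma=(-\infty,\check x].$$
*The time $\tau_{\check x}$ is optimal from every initial price, and with $Y_z$ as in (4),*
$$V(x)=Y_{\check x}(x)=\max_{z\le p+K}Y_z(x),\qquad x\in\mathbb R.$$
*The function $V$ is continuous and nonincreasing, and $V_j\to V$ exponentially fast in the supremum norm. The level $\check x$ is nondecreasing in $A$.*

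*Proof.* Fix the process, the contract and $A$, and regard $M$ as a function of the interest rate. This function is continuous. Indeed, since $V(x)\ge p-x$, pairs with $x<p-\|V\|_F$ do not contribute to $M$, so parts 1 and 2 of Lemma 2.3 apply.

Choose $r_1>0$ with $\alpha:=r_1+\theta-\Lambda>0$, and then $\delta_0>0$ such that $\omega\le r_1/2$ on $[0,\delta_0]$. For every $r\ge r_1$, Lemmas 3.4 and 3.5 give
$$rM\le rN\le\beta\le\max\{r_1M/2,\ \Lambda M-\alpha\delta_0\}.$$
If $M>0$, this forces $r<\Lambda$ and $M\ge\alpha\delta_0/\Lambda$. So on $[r_1,\infty)$ the continuous function $M$ vanishes for large $r$, and its nonzero values are bounded away from zero. It therefore vanishes identically.

Since $r_1$ was arbitrary, $M=0$ whenever $r+\theta>\Lambda$. By continuity $M=0$ also when $r+\theta=\Lambda$. Lemma 3.4 now gives $\beta=0$, and Lemma 3.5 gives $N=0$. Hence $\Gamma=(-\infty,\check x]$ and $V$ is nonincreasing. By Lemma 2.3, $V=P_{\check x}(h+APV)$, so $V=Y_{\check x}$. That lemma also gives continuity and the rate of convergence.

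Lastly, let primes refer to a factor $A'<A$. By (5) and Lemma 2.3(3), $W\le W'$ on $\Gamma\cup F$. Stopping at $\tau_\Gamma\wedge T$ extends this inequality to $\mathbb R$. Thus $p-x\le W\le W'$, and so $\Gamma'\subset\Gamma$. ∎

### 3.3 Sharpness of the condition

**THEOREM 3.7.** *Let $r>0$, $\theta\ge0$, $A\in[0,1]$ and $H>r+\theta$. There are a price satisfying (J) with $\Lambda=H$, and a contract satisfying the sustainability conditions, for which $\Gamma$ is not a half-line and no time $\tau_z$ is optimal from $x^*$.*

*Proof.* Choose $\kappa<K<1$ with $H\kappa>r+\theta$. For $\varepsilon\in(0,1)$ put $\lambda=H\varepsilon$ and $\ell=\lambda/(r+\lambda)$. Fix $\varepsilon$ so small that
$$H\kappa-r-\theta>\lambda+HK\ell,\qquad \kappa<K(1-\ell).\tag{9}$$
Take $x^*=1$ and $p=-\kappa\ell$. The sign of $p$ is immaterial, since adding one constant to $X$, $x^*$ and $p$ leaves the stopping problems unchanged. For $s\in(0,1)$ let
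$$dX_t=-\theta X_t\,dt+s\,dB_t+dZ^+_t-dZ^-_t,$$
where $Z^\pm$ are independent compound Poisson processes. The jumps of $Z^+$ arrive at rate $\lambda$ and are uniform on $[1,1+\varepsilon]$. Those of $Z^-$ arrive at rate $s$ and are standard exponential. Then (J) holds, $\Lambda=H$, and
$$f(x)=(r+\theta)x-rp-\lambda(1+\varepsilon/2)+s.$$
All limits below are taken as $s\downarrow0$.

*Step 1: bounds.* Up to the first jump of $Z^+$, the process started at $x$ converges in probability to $xe^{-\theta t}$, uniformly in $t$. Hence $\limsup\psi(x)\le\ell$ for $x<1$. In particular the constant $C$ of Lemma 2.3 stays bounded. So $D\le V+x-p$ is bounded on $(-\infty,3]$, uniformly for small $s$.

From a nonnegative initial price,
$$(p-X_t)^+\le s\Big|\int_0^te^{-\theta(t-u)}dB_u\Big|+Z^-_t.$$
The discounted supremum of the right side has mean $O(s)$. The optimal single purchase takes place in $(-\infty,k]$, so $\|V_c\|_F\le K\psi(k)+O(s)$. By (5) and Lemma 2.3(3),
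$$D(x)\le x-p-K+K\ell+o(1)\quad\text{uniformly on }F.\tag{10}$$
In the other direction, $V\ge APV$ gives $D(x)\ge x-p-K\psi(x)$ for every $x$.

*Step 2: the BO does not buy at $-\varepsilon$.* We have $\Phi_{-\varepsilon}(-\varepsilon)=f(-\varepsilon)+H\int_{1-\varepsilon}^1D(v)\,dv$. The lower bound on $D$, Fatou's lemma and (9) give
$$\liminf\Phi_{-\varepsilon}(-\varepsilon)\ge\varepsilon(H\kappa-r-\theta-\lambda-HK\ell)>0.$$
By Lemma 3.3(2), $D(-\varepsilon)>0$ for small $s$.

*Step 3: the BO does buy near $0$.* Start at $0$ and let $S$ be the exit time from $(-\varepsilon/2,\varepsilon/2)$. By (6),
$$\mathbb E^0\{e^{-rS}V(X_S)\}-V(0)\le\mathbb E^0\int_0^Se^{-rt}f(X_t)\,dt+\mathbb E^0\{e^{-rS}D(X_S)\}.$$
With probability tending to one, $S$ is the first jump time of $Z^+$ and $X_S\in F$. Also $\sup_{t<S}|X_t|\to0$ in probability, and $X_S\le3$. By (10) and bounded convergence, the upper limit of the right side is at most
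$$\frac{-rp-\lambda(1+\varepsilon/2)+\lambda(1+\varepsilon/2-p-K+K\ell)}{r+\lambda}=\ell\big(\kappa-K(1-\ell)\big)<0.$$
So for small $s$, the process $e^{-rt}V(X_t)$ is not a martingale up to $S$. Hence $\Gamma$ meets $(-\varepsilon/2,\varepsilon/2)$. It is bounded above and omits $-\varepsilon$, so it is not a half-line.

*Step 4: no threshold is optimal.* Suppose that $\tau_z$ is optimal from $1$. Then $D(X_{\tau_z})=0$ almost surely on $\{\tau_z<\infty\}$, and $e^{-rt}V(X_t)$ is a martingale up to $\tau_z$. Since $D(1)>0$, we have $z<1$.

If $z>-\varepsilon/2$, then with positive probability $\tau_z$ occurs by a downward jump into a neighbourhood of $-\varepsilon$ on which $D>0$. If $z\le-\varepsilon/2$, then with positive probability $X$ diffuses to $0$ before $\tau_z$, and Step 3 contradicts the martingale property. Both cases are impossible. ∎

## 4 Complete solutions for specific spike models

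### 4.1 Common jump laws

The defect is zero when $n$ is nonincreasing. This covers exponential jumps and their mixtures, as well as the Lévy measures of gamma and tempered stable processes. For these, Theorem 3.6 applies to every model satisfying (J).

Spikes with a typical size have a positive defect. If $n$ is continuous and unimodal with mode $u_0>0$, then
$$\Lambda=u_0\,n(u_0)-\nu((0,u_0)).$$
For spikes arriving at rate $\lambda$, dropping the second term gives the following sufficient conditions.

| Spike size | Sufficient condition for $\Lambda\le r+\theta$ |
|---|---|
| Normal, mean $u_0>0$, standard deviation $s$ | $\lambda u_0\le\sqrt{2\pi}\,s\,(r+\theta)$ |
| Lognormal, logarithm has standard deviation $s$ | $\lambda\le\sqrt{2\pi}\,s\,(r+\theta)$ |

### 4.2 OU price with exponential spikes of both signs

Consider the Ornstein–Uhlenbeck (OU) model
$$dX_t=\theta(\bar x-X_t)\,dt+\sigma\,dB_t+dZ_t^+-dZ_t^-,\qquad\theta,\sigma>0.$$
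Here $Z^\pm$ are independent compound Poisson processes with rates $\lambda_\pm>0$ and exponential jumps $\xi_\pm$ of mean $1/\eta_\pm$. We use integral eigenfunctions of the kind found in Jacobsen and Jensen (2007), Borovkov and Novikov (2008) and Zhou and Wu (2016). Put
$$w(t)=|t|^{r/\theta-1}e^{-\bar xt-\sigma^2t^2/(4\theta)}\,|1-t/\eta_+|^{\lambda_+/\theta}\,|1+t/\eta_-|^{\lambda_-/\theta}.$$
The points $-\eta_-$, $0$ and $\eta_+$ divide $\mathbb R$ into intervals $I_1,\dots,I_4$, numbered from the left. Define
$$u_i(x)=\int_{I_i}e^{xt}w(t)\,dt,\qquad u_i^\pm(x)=\int_{I_i}\frac{\eta_\pm}{\eta_\pm\mp t}\,e^{xt}w(t)\,dt.$$
Write $u=a_1u_1+a_2u_2$ and $v=a_3u_3+a_4u_4$, and let $u^\pm,v^\pm$ be the same combinations of the $u_i^\pm$.

**COROLLARY 4.1.** *For each $z\le k$ the linear system*
$$\begin{aligned}
u(z)&=p-z+v(z),&\qquad u^-(z)&=p-z+1/\eta_-+v^-(z),\\
v(x^*)&=K+Au(x^*),& v^+(x^*)&=K+Au^+(x^*)
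\end{aligned}$$
*has a unique solution $(a_1,\dots,a_4)$. The level $\check x$ is the largest $z\le k$ which maximises $u(x^*)$. For this $z$ we have $V=u$ on $[\check x,\infty)$ and $V=p-x+v$ on $(-\infty,\check x]$.*

*Proof.* Put
$$\varkappa(t)=\theta\bar xt+\frac{\sigma^2t^2}2+\frac{\lambda_+t}{\eta_+-t}-\frac{\lambda_-t}{\eta_-+t}.$$
Then $\theta(tw)'=(r-\varkappa)w$, and $tw$ vanishes at the ends of each $I_i$. Integration by parts gives
$$\int_{I_i}e^{xt}(\varkappa(t)-\theta xt-r)\,w(t)\,dt=0.$$
Let $\mathcal L$ be the generator of $X$, and extend $u$ below $z$ by a function $\zeta$ of linear growth. Evaluating the jump integrals, we find that the extension $\tilde u$ satisfies
$$(\mathcal L-r)\tilde u(x)=\lambda_-e^{-\eta_-(x-z)}\big(\mathbb E\,\zeta(z-\xi_-)-u^-(z)\big),\qquad x>z.$$
Since $u$ is bounded on $[z,\infty)$, Dynkin's formula shows that $u=P_z\zeta$ there whenever $u(z)=\zeta(z)$ and $u^-(z)=\mathbb E\,\zeta(z-\xi_-)$. These two equations have a unique solution $(a_1,a_2)$, because $u_1,u_2>0$ and $u_1^-<0<u_2^-$. Symmetrically, the equations $v(x^*)=\zeta(x^*)$ and $v^+(x^*)=\mathbb E\,\zeta(x^*+\xi_+)$ determine $(a_3,a_4)$ and give $v=P\zeta$ on $(-\infty,x^*]$.

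Apply these facts to $U_z=P(K+AY_z)$ and $Y_z=P_z(p-x+U_z)$. This produces a solution of the system. Conversely, any solution satisfies $u=P_z(h+APu)$ on $F$, so $u=Y_z$ on $F$ by (3). That determines $(a_3,a_4)$ and then $(a_1,a_2)$.

If $z>\check x$, then $X_{\tau_z}\in(\check x,z]$ with positive probability, so $Y_z(x^*)\le P_zg(x^*)<V(x^*)$. Theorem 3.6 completes the proof. ∎

## 5 Qualitative implications

Under (J) the BO never buys above $p+K<x^*$, whatever the jump law. Optimal recharging therefore does not take place at prices which trigger the SO's call for reserve. Under the condition of Theorem 3.6, a store which degrades faster has a threshold at least as low.

Theorem 3.7 shows how a threshold rule can fail. If spikes have a sharply defined size, a spike from one price may reach $x^*$ while a spike from a slightly lower price falls short. A loaded store collects $K$ only in the first case, so buying can be worthwhile at the higher price and not at the lower one. Theorem 3.6 says that discounting and mean reversion together outweigh this effect as long as $\Lambda\le r+\theta$.

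The condition is mild when mean reversion is fast. For lognormal spikes with $s\ge0.4$, it holds if spikes arrive on average at most once per relaxation time $1/\theta$.

## 6 Summary

We have extended MP's valuation of storage to discontinuous prices and to all degradation factors $A\in[0,1]$. Under (U), their three cases and their one-dimensional search remain valid with arbitrary upward jumps. Under (J), a single threshold is optimal from every initial price when $\Lambda\le r+\theta$, and no larger bound on $\Lambda$ suffices.

The condition is sharp over the class (J), but we do not claim that it is necessary for an individual model or contract. The shape of the purchase set for a finite number $j\ge2$ of options, and for state-dependent jumps of both signs, is left open.

## Appendix A. Facts about the jump diffusion

Under conditions 1 and 2 of (J), the equation has a pathwise unique strong solution, which is strong Markov and quasi-left-continuous.

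Suppose that $\sigma(x^*)\ne0$ and $X_0=x^*$. Since $J_t/\sqrt t\to0$ in probability as $t\downarrow0$, the variable $(X_t-x^*)/\sqrt t$ converges in law to a nondegenerate centred normal variable. So $\mathbb P(X_t>x^*)\to1/2$, and Blumenthal's zero–one law gives condition 3.

*Proof of Lemma 2.2.* 1. The difference of two solutions is continuous, and by pathwise uniqueness it stays at zero once it gets there. This gives the ordering. Gronwall's inequality, applied to the difference, shows that solutions depend continuously on the initial value, uniformly on bounded time intervals in probability.

We have $|q'|\le1$ and $0\le q''\le1$. Also $\mu q'\le|\mu(0)|$, because $\mu$ is nonincreasing. Hence the generator satisfies
$$\mathcal Lq\le C_0:=|\mu(0)|+\tfrac12\|\sigma\|_\infty^2+2\int(u^2\wedge|u|)\,\nu(du).$$
Itô's formula, localisation and Fatou's lemma give (2). In the martingale part of $q(X)$, estimate the Brownian term and the small jumps in $L^2$, and the large jumps in $L^1$. This gives
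$$\mathbb E^x\sup_{u\le t}q(X_u)\le q(x)+C'(1+t).$$
Multiplying by $e^{-rt}$ and summing over integer $t$ proves the remaining claims.

2. Let $x_j\to x$, with corresponding solutions $X^j$ and exercise times $T^j$. Passing to a subsequence, we may assume that $X^j\to X$ locally uniformly, almost surely.

Put $S_i=T_{x^*-1/i}$. By quasi-left-continuity, $S_i\uparrow T$, and $X_{S_i}\to X_T$ on $\{T<\infty\}$. Hence $\liminf T^j\ge T$. On $\{T<\infty\}$, condition 3 and the strong Markov property show that $X$ exceeds $x^*$ at times arbitrarily close to $T$. Hence $T^j\to T$.

Now let $T<\infty$. If $S_i=T$ for some $i$, then $T^j\ge T$ for large $j$, and right-continuity gives $X^j_{T^j}\to X_T$. Otherwise $X$ is continuous at $T$, and the same limit holds. Bounded convergence gives $P\zeta(x_j)\to P\zeta(x)$.

3. Linear growth follows from (2). With the notation of part 2,
$$|v(x_j)-v(x)|\le\mathbb E\sup_te^{-rt}|\vartheta(X^j_t)-\vartheta(X_t)|.$$
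By the ordering, the $X^j$ lie between two fixed solutions. So the right side tends to zero by part 1 and dominated convergence.

The other assertions follow from the general theorem of optimal stopping (El Karoui, 1981, Chapter II; Peskir and Shiryaev, 2006, Chapter 1), which we use in this form. Let a gain process be càdlàg and quasi-left-continuous, with integrable absolute supremum and limit zero at infinity. Then its Snell envelope is a supermartingale. The first time the envelope equals the gain, possibly infinite, is optimal, and the envelope is a martingale up to that time. Here the gain is $e^{-rt}\vartheta(X_t)$, and by the Markov property its envelope is $e^{-rt}v(X_t)$. ∎
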